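# How Many Equal Pieces Keep One Local Fit Clear Of k Jump Hyperplanes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu's jump-preserving smoother splits a neighborhood into four quadrants and relies on one of them being free of jumps. Points where several jump curves meet are left untreated. We determine how far this device extends when there are $d$ predictors and the jump surfaces are flat. The design points are to be divided in advance into $M$ groups of equal size, so that every region bounded by $k$ hyperplanes and holding a fraction $\tau$ of the points contains a whole group. For fixed $k$ and $\tau\in(0,1)$, the number of groups required in the worst case over designs is
$$d^{\left(\frac{k-1}{2k}+o(1)\right)d}\qquad (d\to\infty).$$
The upper bound holds for every finite design, and the lower bound already holds on an equally spaced grid. If instead each hyperplane may disturb only a small fixed fraction of the data, the answer is $d^{(1/2+o(1))d}$, provided that the logarithm of the sample size is at most exponential in $d$. The groups need not come from convex cells. The results concern the existence of undisturbed groups, not their selection from the responses.

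**Key Words:** Hyperplane arrangements; Irregular design; Jump-preserving smoothing; Lower bounds; Singular points; Yao–Yao partition.

## 1 Introduction

We study the number of local fits that a jump-preserving smoother needs near several jump surfaces. Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$, $d\ge2$, be the design points in a neighborhood of a given point, with repetitions allowed. Suppose that
$$Z_i=f(x_i)+e_i,\qquad i=1,\dots,N, \tag{1.1}$$
where the errors are independent and centered. Within the neighborhood, $f$ is assumed to jump only across hyperplanes.

For $d=2$, Qiu (2004) fits a plane in each quadrant of the neighborhood. When the four fits disagree, he keeps the one with the smallest residual sum of squares. A locally constant version goes back to Kuwahara et al. (1976). The method rests on a geometric fact: near a single jump curve with one-sided tangents, some quadrant is undisturbed. Qiu excludes singular points, where several curves cross, and leaves the pooling of undisturbed quadrants for future work. Either extension first requires a partition that has enough undisturbed pieces.

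Call a partition of $X$ *balanced* if its group sizes differ by at most one. A *$k$-region* is an intersection of $k$ half-spaces, each open or closed. A half-space *splits* a group if it contains some but not all of its points. We consider two requirements.

- A partition is *$(k,\tau)$-protective* if every $k$-region holding at least $\tau N$ design points contains a whole group.
- A partition is *$\varepsilon$-efficient* if, for every half-space, the groups that it splits hold at most $\varepsilon N$ points in total.

The first requirement gives every substantial region of continuity a fit of its own. Under the second, pooling the groups inside a $k$-region discards at most $k\varepsilon N$ of its observations. The number $M$ of groups is both the number of fits and the factor by which the sample available to one fit is reduced.

Let $M_{k,\tau}(d)$ be the least $M_0$ such that every design has a balanced $(k,\tau)$-protective partition into $M$ groups whenever $M_0\le M\le N$. Our main result (Theorems A.3 and A.5) is that, for $k\ge1$ and $0<\tau<1$,
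$$\Big(c\,d^{\frac{k-1}{2k}}\Big)^{d}\ \le\ M_{k,\tau}(d)\ \le\ \Big(C\,d^{\frac{k-1}{2k}}\log^2 d\Big)^{d}, \tag{1.2}$$
where $c,C>0$ depend only on $k$ and $\tau$. For $k=1$ the logarithm is absent. Thus one jump surface requires at most $C^d$ pieces, two require about $d^{d/4}$, and three about $d^{d/3}$.

For pooling, every design has a balanced $\varepsilon$-efficient partition into $M\le N$ groups if
$$M\ \ge\ \max\big\{(C\sqrt d\,\log^2d)^d,\ Cd\log N\big\},\qquad C=C(\varepsilon). \tag{1.3}$$
For $\varepsilon\le1/8$, a fine grid requires $M\ge(c\sqrt d/\varepsilon)^d$ (Theorems A.4 and A.5).

The closest earlier work is in discrete geometry. Yao and Yao (1985) divide a measure into $2^d$ equal convex parts, one of which is avoided by any given hyperplane. Iteration handles $k$ hyperplanes with $2^{kd}$ parts, but does not control which region contains the surviving part. By (1.2), that control has a superexponential cost as soon as $k=2$. Roldán-Pensado and Soberón (2014) study partitions in which every hyperplane avoids many parts. Their spherical isoperimetric bound already yields a lower bound of the form $(c\sqrt d/\varepsilon)^d$ for pooling, so for that problem our contribution is the upper bound.

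Families of large sets with a member inside every heavy range are the Mnets of Mustafa and Ray (2017). Cuttings and simplicial partitions (Chazelle and Friedman 1990; Matoušek 1992) have the optimal dependence on $\varepsilon$ when $d$ is fixed. Work that tracks the dimension gives bounds of the form $d^{O(d)}$ for cuttings, containers and brackets (Ezra et al. 2020; Braverman et al. 2021; Dutta, Ghosh and Moran 2022). Bindua et al. (2026) use a related hyperplane avoidance theorem. To our knowledge, none of these works identifies the exponent in (1.2) or attains the one in (1.3).

The difficulty is that an arbitrary design can have structure at unboundedly many scales. The linear transformation of Forster (2002), used for point location by Hopkins et al. (2020), guarantees a margin of order $d^{-1/2}$ for only a fraction of order $1/d$ of the point–hyperplane pairs. We obtain this margin for nearly all pairs, after dividing the design into only $(C\log^2d)^d$ classes.

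Section 2 describes this division. Section 3 explains how it determines the number of pieces, and Section 4 gives the examples behind the lower bounds. Section 5 lists the limitations of the results. Formal statements and proofs are in Appendix A.

## 2 The Labeling Procedure

Put $D=d+1$. Identify a design point with $x=(1,x_i)\in\mathbb R^D$, and a half-space with a vector $y$ through the inequality $\langle x,y\rangle>0$. A half-space can be shifted slightly without changing the design points that it contains. We therefore assume that all half-spaces are open and that $\langle x,y\rangle\ne0$ for every $x\in X$.

Let $\nu$ be a finitely supported distribution of such vectors $y$, and let $K\ge2$ be an integer. A *sample* consists of $\ell=KD$ independent draws from $\nu$. Each step that needs a sample uses a fresh one, the same for all design points. The label of $x$ is the list of items recorded in the following six steps. Objects computed from the samples and from the label so far are common to all points with that label.

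**Step 1 (coordinates).** Add to a sample a fixed basis of $\mathbb R^D$, no member of which is orthogonal to a design point. Among these $\ell+D$ vectors, choose $b_1,\dots,b_D$ to maximize
$$\big|\det\big(b_1/\langle x,b_1\rangle,\dots,b_D/\langle x,b_D\rangle\big)\big|.$$
List them in order of appearance, and change their signs so that $t_i=\langle x,b_i\rangle>0$. Record the choice and the signs. For any $y$, write $y=\sum_i c_ib_i$.

**Step 2 (exponents and mantissas).** Let $L=\lceil\log_2(200D)\rceil$ and $Q=2^L$. Write
$$t_i=Q^{u_i}2^{r_i}\xi_i,\qquad u_i\in\mathbb Z,\quad r_i\in\{0,\dots,L-1\},\quad 1\le\xi_i<2,$$
and record $r_1,\dots,r_D$. Write $c_i2^{r_i}=Q^{g_i}a_i$ with $g_i\in\mathbb Z$ and $1\le|a_i|<Q$. If $c_i=0$, put $g_i=-\infty$ and $a_i=0$. Then
$$\langle x,y\rangle=\sum_{i=1}^DQ^{u_i+g_i}a_i\xi_i. \tag{2.1}$$
Given the label, $u$ and $\xi$ depend only on $x$, while $g$ and $a$ depend only on $y$.

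**Step 3 (the leading term).** Let $p(u,y)$ be the smallest index that maximizes $u_i+g_i$. Among the functions $p(u',\cdot)$, $u'\in\mathbb Z^D$, fix a maximal family in which any two differ on a set of $\nu$-measure greater than $1/K$. Record a member $\hat p$ that differs from $p(u,\cdot)$ on a set of measure at most $1/K$. Call $y$ *predicted at $x$* if $\hat p(y)=p(u,y)$.

**Step 4 (blocks).** For a given $y$, put $p=\hat p(y)$. Each $i\ne p$ with $c_i\neq0$ defines an edge $\{p,i\}$ on the vertex set $\{1,\dots,D\}$, with weight $u_p+g_p-u_i-g_i$. If $y$ is predicted, these weights are nonnegative integers.

Record which members of a sample are predicted. In the multigraph formed by their edges, record the spanning forest of minimum weight, breaking ties by a fixed order of the forests. For each edge of this forest, record whether its weight is $0$, $1$, or larger.

The components formed by the forest edges of weight at most $1$ are called *blocks*. If $i$ and $j$ lie in the same block, the label determines $u_i-u_j$.

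**Step 5 (terms outside the leading block).** Again with $p=\hat p(y)$, let $S(y)$ be the system of inequalities
$$u_i+g_i+2\le u_p+g_p\qquad\text{for all $i$ outside the block of $p$ with } c_i\ne0. \tag{2.2}$$
Record the label that Lemma A.2 assigns to $u$ for the random system $S(y)$, $y\sim\nu$, with $\delta=1/K$. Call $y$ *certified* if (2.2) holds at every design point that shares the label of $x$ so far.

For certified $y$, define $v=v(y)\in\mathbb R^D$ by $v_i=Q^{u_i+g_i-u_p-g_p}a_i$ on the block of $p$, and $v_i=0$ elsewhere. For other $y$, put $v=0$. The vector $v$ depends only on $y$ and the label. By (2.1) and (2.2), for certified $y$ and every point with this label,
$$\big|Q^{-u_p-g_p}\langle x,y\rangle-\langle\xi,v\rangle\big|\le 2D/Q\le1/100. \tag{2.3}$$

**Step 6 (rescaling).** Call $y$ *in range at $x$* if $1/2\le|\langle\xi,v(y)\rangle|\le2DQ$. Record which members $y_j$ of a sample are in range. For each of these, record the largest power $\lambda_j$ of two that does not exceed $|\langle\xi,v(y_j)\rangle|$. Set
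$$H=I+\sum_{j\text{ in range}}\lambda_j^{-2}v(y_j)v(y_j)^T,\qquad \gamma=\frac1{8\sqrt{(K+1)D}},$$
$$\varphi(x)=4\gamma H^{1/2}\xi,\qquad \psi(y)=\frac{H^{-1/2}v(y)}{\max\{1/2,\ |H^{-1/2}v(y)|\}}. \tag{2.4}$$
The map $\psi$ depends on the label. In $\langle\varphi(x),\psi(y)\rangle$ we always use the label of $x$.

Theorem A.1 shows that the vectors (2.4) lie in the unit ball and that their inner product is usually at least $4\gamma$ in absolute value. It also shows that an inner product of absolute value at least $\gamma$ *always* has the sign of $\langle x,y\rangle$. This lets us place whole groups on one side of a hyperplane.

## 3 Selection Of The Number Of Pieces

Approximate $\varphi$ within distance $\rho$ by a net point $\varphi^0$, and $\psi$ within distance $\alpha$ by a net point $\psi^0$. Then
$$\langle\varphi,\psi\rangle=\langle\varphi,\psi^0\rangle+\langle\varphi^0,\psi\rangle-\langle\varphi^0,\psi^0\rangle+\langle\varphi-\varphi^0,\psi-\psi^0\rangle. \tag{3.1}$$
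The first two terms are single numbers and are cheap to discretize. The last is at most $\rho\alpha$ in absolute value. It is therefore enough to take $\rho\alpha=\gamma$.

One face of a $k$-region can be handled by a Yao–Yao partition, at a cost of $C^d$. The other $k-1$ faces share a single approximation of the design point. They require about $\rho^{-D}$ classes of points and $\alpha^{-(k-1)D}$ classes of regions. The first count limits the size of a group, and the second determines how many groups are needed. They agree when
$$\rho=\gamma^{(k-1)/k},\qquad \alpha=\gamma^{1/k}. \tag{3.2}$$
Since $\gamma$ has order $d^{-1/2}$, this gives the exponent in (1.2).

For pooling, a group must avoid most hyperplanes at once. We then leave $\psi$ unapproximated and take $\rho=\gamma$, which gives (1.3).

## 4 Examples

### 4.1 The equally spaced design

Let $X=\{1/n,2/n,\dots,1\}^d$, with center $o$. For any unit vector $\theta$, the mean of $\langle x-o,\theta\rangle^2$ over $X$ is less than $1/12$.

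Let $k\ge2$ and $a=\sqrt{k/(1-\tau)}$. Draw $\theta_1,\dots,\theta_{k-1}$ independently and uniformly from the unit sphere, and put
$$R=\Big\{x:\ \langle x-o,\theta_j\rangle\ge-a\ \ (j<k),\quad \sum_{j<k}\langle x-o,\theta_j\rangle\le(k-1)a\Big\}. \tag{4.1}$$
This $k$-region contains every $x$ with $\max_j|\langle x-o,\theta_j\rangle|\le a$. By Chebyshev's inequality, it holds at least $\tau N$ design points. Yet its width in each direction $\theta_j$ is at most $2ka$. Theorem A.5 shows that a large group is rarely so thin in $k-1$ independent directions.

### 4.2 Jump surfaces that meet at the given point

Take the grid in dimension $d-1$ and form the centrally symmetric design $\{\pm(1,x-o)\}\subset\mathbb R^d$. Let $\tau<1/2$ and $a=\sqrt{k/(1-2\tau)}$. In coordinates $(s,w)\in\mathbb R\times\mathbb R^{d-1}$, consider the cone
$$\langle w,\theta_j\rangle\ge-as\ \ (j<k),\qquad \sum_{j<k}\langle w,\theta_j\rangle\le(k-1)as. \tag{4.2}$$
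All $k$ bounding hyperplanes pass through the origin, which is therefore a singular point in Qiu's sense.

The inequalities force $s\ge0$. Hence the cone meets the design exactly in a copy of the grid points of (4.1), with $2\tau$ in place of $\tau$. It holds at least a fraction $\tau$ of the design.

## 5 Concluding Remarks

We have found the leading exponent of the number of equal pieces needed to keep a local fit inside every substantial region with $k$ flat faces. At this level of accuracy, no irregular design is worse than the equally spaced one. For general designs, extending the quadrant device to singular points raises its cost from exponential to superexponential in $d$.

The results are about growing dimension, and our constants are not intended for images with $d=2$. The upper bounds carry a factor $\log^2d$ in the base, and we do not know whether it is needed. We do not claim that the groups have disjoint convex hulls or that they can be computed quickly. Curved jump surfaces, and the risk of a rule that chooses groups from the responses, are not analyzed. The lower bounds concern the groups themselves, so a better selection rule cannot remove them.

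## Appendix

## A Properties Of The Partitions

We use four published results.

**(F1)** A probability measure on $\mathbb R^d$ with a positive continuous density has a partition into $2^d$ convex cones of equal measure with a common apex $c$, such that every closed half-space containing $c$ contains one of the cones (Yao and Yao 1985; Lehec 2009).

**(F2)** For a finite probability space and a family of subsets of VC dimension $V\ge1$, some set of at most $CV\delta^{-1}\log(2/\delta)$ elements meets every member of measure greater than $\delta$ (Haussler and Welzl 1987; Blumer et al. 1989).

**(F3)** A family of subsets of an $N$-point set with VC dimension $V$ has a subfamily of size at most $e(V+1)(2e/\delta)^V$ such that each member differs from a member of the subfamily in at most $\delta N$ points (Haussler 1995).

**(F4)** A convex body $B=-B$ and its polar satisfy $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\le\omega_d^2$, where $\omega_d$ is the volume of the unit ball (the Blaschke–Santaló inequality; see Schneider 2014).

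We also use two elementary counts. First, $T\ge D$ affine functions on $\mathbb R^D$ have at most $(2eT/D)^D$ sign patterns, zeros included. Second, for $\rho\le1$ the unit ball of $\mathbb R^D$ contains a $\rho$-net of at most $(3/\rho)^D$ points.

Finally, we use the following exchangeability principle, familiar from Clarkson and Shor (1989).

**(E)** Suppose that, among any $n+1$ items, at most $r$ are exceptional relative to the other $n$, in a sense that does not depend on their order. Then a new draw is exceptional relative to $n$ independent draws from the same distribution with probability at most $r/(n+1)$.

The first lemma is a standard count in tropical geometry (compare Develin and Sturmfels 2004).

**Lemma A.1** Given a finite ordered list of affine functions on $\mathbb R^m$, select at each point the first function that attains the maximum. The number of functions ever selected is at most the number of distinct linear parts. In particular, suppose that a first maximizer is selected from each of at most $n$ lists of functions of the form $u_i+\text{constant}$. Then there are at most $\binom{n+m}{m}$ joint outcomes. The same statements hold for minima.

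**Proof** Suppose that two selected functions have the same linear part. Each is at least as large as the other at some point, so they are equal everywhere. The rule for ties then makes them the same item of the list. For the second statement, apply the first to the sums of one function from each list, in lexicographic order. Their linear parts are nonnegative integer vectors with sum at most $n$. ∎

A *system* is a finite list of inequalities $u_i\le u_j+a$. An inequality with $i=j$ is regarded as a true or false statement that involves no variable. The next lemma removes the dependence on the range of scales in the design. Its proof eliminates variables as in a vertical decomposition, but removes a fixed fraction of them at a time.

**Lemma A.2** Let $S$ be a random system in $m$ variables taking finitely many values, and let $0<\delta<1$. There is a random labeling of $\mathbb R^m$, independent of $S$ and always having at most $C(\delta)^m$ labels, such that for every $u$,
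$$P(S\text{ holds at }u\text{ but fails at some point with the same label})\le\delta .$$

**Proof** The label is built in rounds. At the start of round $t\ge1$, it specifies a set of $m_t\le(3/4)^{t-1}m$ remaining variables and a transformation $S\mapsto S_t$. The system $S_t$ involves only the remaining variables, and it implies $S$ at every point with the current label. Initially $S_1=S$. Put $n_t=\lceil4/\delta\rceil t^2m_t$.

*Lower bounds.* Draw $n_t$ fresh copies of $S_t$ and record which of them hold at $u$. For each remaining variable $j$, consider the lower bounds $u_i-a\le u_j$, $i\ne j$, that occur in the copies that hold. If there are any, record the first one whose left side is largest at $u$, and denote it by
$$u_{\pi(j)}-a_j\le u_j .$$
By Lemma A.1, these records have at most $2^{n_t}4^{m_t}$ outcomes. Each recorded inequality holds at all points with the resulting label.

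There is a set $J$ of at least $m_t/4$ remaining variables such that $\pi(j)\notin J$ whenever $j\in J$ and $\pi(j)$ is defined. To see this, take a uniformly random subset and delete those $j$ for which $\pi(j)$ belongs to it. The expected size of what is left is at least $m_t/4$. Fix such a $J$ as a function of the label.

Form $S_t'$ by replacing each $u_j$, $j\in J$, on the right side of an inequality by $u_{\pi(j)}-a_j$. If $\pi(j)$ is undefined, replace that inequality by a false statement. At all points with this label, $S_t'$ implies $S_t$.

Suppose that $S_t$ holds at $u$ and $S_t'$ does not. Then, for some $j$, the system $S_t$ supplies a lower bound strictly larger than all those in the drawn copies that hold at $u$. Among $n_t+1$ copies, at most one has this property for each $j$. By (E), the event has probability at most $m_t/n_t$.

*Upper bounds.* In $S_t'$, the variables of $J$ occur only on left sides. Draw $n_t$ fresh copies of $S_t'$ and record which hold at $u$. For each $j\in J$, record the first smallest upper bound on $u_j$ in those copies. This bound involves a variable outside $J$.

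Substitute the bound for $u_j$ in $S_t'$, again using a false statement if there is no bound. The resulting system $S_{t+1}$ contains no variable of $J$, and it implies $S_t'$ at all points with the new label. As before, there are at most $2^{n_t}4^{m_t}$ outcomes, and the probability that $S_t'$ holds at $u$ while $S_{t+1}$ fails is at most $m_t/n_t$.

After finitely many rounds no variable remains. If the final system is true, then $S$ holds at every point with the label of $u$. The probability in the lemma is therefore at most
$$\sum_t \frac{2m_t}{n_t}\le\frac\delta2\sum_t t^{-2}\le\delta .$$
The logarithm of the number of labels is at most $C\delta^{-1}m\sum_tt^2(3/4)^{t-1}$. ∎

**Theorem A.1** Let $\mu$ be a probability distribution on $X$. The samples in Section 2 can be chosen so that the following hold.

(i) There are at most $(C\log^2d)^d$ labels, where $C=C(K)$.

(ii) For all $x\in X$ and $y$ in the support of $\nu$, we have $|\varphi(x)|\le1$ and $|\psi(y)|\le1$. If $|\langle\varphi(x),\psi(y)\rangle|\ge\gamma$, then this inner product has the sign of $\langle x,y\rangle$.

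(iii) $(\mu\otimes\nu)\{|\langle\varphi(x),\psi(y)\rangle|<4\gamma\}\le6/K$.

**Proof** We prove (i) and (ii) for every realization of the samples.

(i) We count the outcomes of each step, given the earlier ones. Step 1 has at most $2^{\ell+2D}$ outcomes, and Step 2 has at most $L^D$.

For Step 3 we follow Dudley (1978). If the family has $T$ members, then $n=\lceil2K\log T\rceil$ draws from $\nu$ distinguish all of them with positive probability. Lemma A.1 gives
$$T\le\binom{n+D}{D}\le\{e(1+n/D)\}^D .$$
Thus $s=D^{-1}\log T$ satisfies $s\le1+\log(2+2Ks)$, and so $T\le C^D$.

In Step 4 there are $2^\ell$ choices of the predicted members, and each choice fixes the multigraph. The weight of a forest is affine in $u$, and its linear part is an integer vector of $\ell_1$-norm at most $2D$. There are at most $2^D\binom{3D}{D}\le16^D$ such vectors. By Lemma A.1, this step has at most $2^\ell16^D3^D$ outcomes.

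Step 5 has at most $C^D$ outcomes by Lemma A.2. The outcome of Step 6 is determined by the signs of at most $C\ell\log D$ affine functions of $\xi$, so it has at most $(C\log D)^D$ values. Multiplying these counts proves (i).

(ii) We have $\xi^TH\xi\le4D+4\ell=(4\gamma)^{-2}$, so $|\varphi|\le1$. Clearly $|\psi|\le1$. Moreover,
$$\langle\varphi,\psi\rangle=\frac{4\gamma\langle\xi,v\rangle}{\max\{1/2,|H^{-1/2}v|\}}. \tag{A.1}$$
If this is at least $\gamma$ in absolute value, then $|\langle\xi,v\rangle|\ge1/8$. In particular $v\ne0$, so $y$ is certified. The claim about signs follows from (2.3).

(iii) Fix $x$, and let $y\sim\nu$ be independent of all the samples. We exclude five events.

(a) Adding $y$ strictly increases the maximum in Step 1. An item with this property must belong to every maximizing basis, so (E) bounds the probability by $1/K$. Outside this event, Cramer's rule gives
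$$|c_i|t_i\le|\langle x,y\rangle|\qquad\text{for all } i. \tag{A.2}$$

(b) The vector $y$ is not predicted. This has probability at most $1/K$.

(c) The vector $y$ is predicted and has an edge of weight at most $1$ that joins two blocks. By minimality of the forest, the blocks are the components of all edges of weight at most $1$ belonging to predicted sample members. Given $\ell+1$ items, fix a spanning forest of these light edges. Every exceptional item must own an edge of that forest. By (E), the probability is at most $1/K$.

(d) The system $S(y)$ holds at $x$, but $y$ is not certified. By Lemma A.2, this has probability at most $1/K$.

Outside (a)–(d), the vector $y$ is predicted and certified. Prediction gives $|v_i|<Q$ for all $i$. Inequality (A.2) with $i=p$ gives $|\langle x,y\rangle|\ge Q^{u_p+g_p}$. Together with (2.3), these facts show that $y$ is in range.

(e) Put $w(y)=v(y)/\langle\xi,v(y)\rangle$ if $y$ is in range, and $w(y)=0$ otherwise. Let $H_0=I+\sum_jw(y_j)w(y_j)^T$, with the sum over the sample of Step 6. The last event is $q:=w(y)^TH_0^{-1}w(y)>1$.

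We bound it by a leverage argument, as in Cohen et al. (2015). The leverage of $w=w(y)$ among all $\ell+1$ items is
$$w^T(H_0+ww^T)^{-1}w=q/(1+q).$$
The leverages sum to at most $D$, so at most $2D$ items are exceptional. By (E), the probability is at most $2/K$.

Since $H\succeq H_0$, outside all five events we have $|H^{-1/2}v|\le|\langle\xi,v\rangle|$ and $1/2\le|\langle\xi,v\rangle|$. By (A.1), $|\langle\varphi,\psi\rangle|\ge4\gamma$. The excluded probability is at most $6/K$ for each $x$. Averaging over $\mu$ shows that some realization of the samples satisfies (iii). ∎

We next need a discrete form of (F1). The *mass* of a nonnegative function on $X$ is the sum of its values.

**Lemma A.3** Every nonzero function $w\ge0$ on $X$ is a sum of $2^d$ nonnegative functions $w_j$ of equal mass with the following property. There is a point $c$ in the convex hull of the support of $w$ such that every open half-space containing $c$, whose boundary misses $X$, contains the support of some $w_j$. Consequently, every half-space leaves the support of some $w_j$ unsplit.

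**Proof** Let $G$ be a standard Gaussian vector. Apply (F1) to the normalized convolution of $w$ with the law of $hG$, obtaining cones $C_j^h$ with apex $c^h$. Put $w_j^h(x)=w(x)P(x+hG\in C_j^h)$.

Every closed half-space containing $c^h$ has probability at least $2^{-d}$, so $c^h$ stays bounded as $h\to0$. Pass to a subsequence on which $c^h\to c$ and $w_j^h\to w_j$. The $w_j$ sum to $w$ and have equal masses.

Take an open half-space as in the statement. Along a further subsequence, its closure contains $C_j^h$ for one fixed $j$. Hence $w_j$ vanishes at the design points outside it. If $c$ were outside the convex hull, a separating half-space would contradict this. For the last assertion, shift the boundary slightly so that it misses both $c$ and $X$, and use the side that contains $c$. ∎

**Theorem A.2** Let $\mu$ be a probability distribution on $X$. Let $\nu$ be a finitely supported distribution of $k$-regions $R$, each with $\mu(R)\ge\tau$. Then some $A\subset X$ satisfies
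$$\mu(A)\ge\Lambda^{-d},\qquad \nu\{R:A\subset R\}\ge\Lambda^{-d}.$$
Here $\Lambda=Cd^{(k-1)/(2k)}\log^2d$ for $k\ge2$ and $\Lambda=C$ for $k=1$, with $C=C(k,\tau)$.

**Proof** Let $y_1,\dots,y_k$ represent the half-spaces of $R$.

*The first $k-1$ faces.* This part is omitted when $k=1$. Apply Theorem A.1 with $K=\lceil12k/\tau\rceil$ to the average of the laws of $y_1,\dots,y_{k-1}$. Call a pair $(x,R)$ *good* if $x\in R$ and $|\langle\varphi(x),\psi(y_j)\rangle|\ge4\gamma$ for all $j<k$. Good pairs have probability at least $\tau/2$. For a good pair, these inner products are positive by Theorem A.1(ii).

Take $\rho$ and $\alpha$ from (3.2), and classify each pair $(x,R)$ by the following data:

- the label of $x$, and the point $\varphi^0$ nearest to $\varphi(x)$ in a $\rho$-net of the unit ball;
- for each $j<k$, the point $\psi_j^0$ nearest to $\psi(y_j)$ in an $\alpha$-net of the unit ball;
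- for each $j<k$, the intervals of a fixed grid of mesh $\gamma/2$ that contain $\langle\varphi(x),\psi_j^0\rangle$ and $\langle\varphi^0,\psi(y_j)\rangle$.

Each class is a product $A'\times B'$ of a set of points and a set of regions. By (3.1), $\langle\varphi(x),\psi(y_j)\rangle$ varies on a class by at most $\gamma+2\rho\alpha=3\gamma$. Suppose that a class contains a good pair. Then Theorem A.1(ii) gives
$$\langle x,y_j\rangle>0\qquad\text{for all }x\in A',\ R\in B',\ j<k. \tag{A.3}$$

For fixed $R$, the classes divide $X$ into at most $T_1$ sets. For fixed $x$, they divide the regions into at most $T_2$ sets. Here
$$T_1=(C\log^2d)^d(3/\rho)^D(5/\gamma)^{k-1},\qquad T_2=(3/\alpha)^{(k-1)D}(5/\gamma)^{k-1}.$$
Both numbers are at most $(Cd^{(k-1)/(2k)}\log^2d)^d$.

The classes with $\mu(A')<\tau/(8T_1)$ have total probability at most $\tau/8$, as one sees by conditioning on $R$. The same holds for the classes with $\nu(B')<\tau/(8T_2)$, by conditioning on $x$. The other classes therefore contain good pairs of total probability at least $\tau/4$. In one of them, good pairs have conditional probability at least $\tau/4$.

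Fix such a class. It satisfies (A.3). Let $\mu'$ and $\nu'$ be the conditional distributions on its two factors. When $k=1$, put $\mu'=\mu$ and $\nu'=\nu$.

*The last face.* Let $E$ be the half-space represented by $y_k$. We have $(\mu'\otimes\nu')\{x\in E\}\ge\tau/4$. Hence the set
$$X'=\{x:\nu'\{E\ni x\}\ge\tau/8\}$$
has $\mu'$-measure at least $\tau/8$.

The sets $\{E:x\in E,\ x'\notin E\}$, indexed by $x,x'\in\mathbb R^d$, form a family of VC dimension at most $Cd$, by the count of sign patterns. By (F2), there are at most $C(\tau)d$ half-spaces that meet every such set of $\nu'$-measure greater than $\tau/16$. Their boundaries miss $X$ and divide $\mathbb R^d$ into at most $C^d$ open convex cells. Some cell $U$ has $\mu'(U\cap X')\ge C^{-d}\tau/8$.

Apply Lemma A.3 to the restriction of $\mu'$ to $U$. Its point $c$ lies in $U$. Fix $x\in U\cap X'$. None of the chosen half-spaces separates $x$ from $c$, so
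$$\nu'\{E\ni c\}\ge\tau/8-\tau/16=\tau/16 .$$
Each $E$ containing $c$ contains one of the $2^d$ supports. Thus one support $A$ lies in $E$ with $\nu'$-probability at least $2^{-d}\tau/16$. It also satisfies $\mu'(A)\ge2^{-d}\mu'(U)$. Combining this with (A.3) and the lower bounds on $\mu(A')$ and $\nu(B')$ proves the theorem. ∎

Theorem A.2 provides one large set that serves many regions. We now serve all regions with disjoint sets, without any dependence on $N$.

**Theorem A.3** Let $k\ge1$ and $0<\tau<1$. There is $C=C(k,\tau)$ such that every design has a balanced $(k,\tau)$-protective partition into $M$ groups whenever
$$\big(Cd^{(k-1)/(2k)}\log^2d\big)^d\le M\le N .$$
For $k=1$ it is enough that $C^d\le M\le N$.

**Proof** Take $\Lambda\ge3$ from Theorem A.2, with $\tau/2$ in place of $\tau$. Put $\beta=\Lambda^{-d}$ and $\eta=2^{-kd}\beta^2$. We are free to enlarge the constant in $\Lambda$, so we may assume $\eta\le\tau/4$.

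Apply (F3) to the half-spaces, with $V\le d+1$ and $\delta=\eta/k$. Let $\mathcal R$ consist of those intersections of $k$ selected half-spaces that hold at least $3\tau N/4$ points. Every $k$-region holding at least $\tau N$ points differs from a member of $\mathcal R$ in at most $\eta N$ points. Also,
$$\log|\mathcal R|\le C_0d^2\log\Lambda,$$
where $C_0\ge1$ depends only on $k$. Put
$$T=\lfloor C_0\beta^{-1}d^2\log\Lambda\rfloor+1,\qquad s=\tau/(4T).$$
Then $s\le\beta/4$. If the constant in $\Lambda$ is large enough, we also have $s>\beta^2$.

*Serving the finite family.* We construct at most $T$ nonnegative functions on $X$, each of mass $sN$, whose sum is at most $1$ at every point. Say that a region is *served* once it contains the support of one of them.

At each stage, let $r$ be $1$ minus the sum of the functions already constructed. At most $\tau N/4$ of mass has been used. Hence $r$ has mass at least $3N/4$, and mass at least $\tau N/2$ in each member of $\mathcal R$.

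Apply Theorem A.2 with $\mu$ proportional to $r$ and $\nu$ uniform on the unserved members. It gives a set $A$ that lies in a fraction at least $\beta$ of them and on which $r$ has mass at least $3\beta N/4\ge sN$. Take as the next function the multiple of $r1_A$ with mass $sN$. Since $|\mathcal R|e^{-\beta T}<1$, all members are served within $T$ stages.

*Passing to all regions.* Subdivide each constructed function by Lemma A.3, then subdivide each part, and so on for $k$ generations. The final functions have mass $2^{-kd}sN>\eta N$, and their sum is still at most $1$.

Let $R$ be a $k$-region holding at least $\tau N$ points. Choose an approximating $R'\in\mathcal R$ and a constructed function supported in $R'$. In generation $j$, pass to a part whose support is not split by the $j$th half-space of $R$. The final support is either contained in $R$ or disjoint from it. It has more than $\eta N$ points and lies in $R'$, so it cannot be disjoint from $R$.

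*Rounding.* The assumed bound on $M$ ensures that $2^{-kd}s\ge2/M$. The supports of any $h$ final functions therefore cover at least $2hN/M\ge h\lceil N/M\rceil$ points. In particular, there are at most $M/2$ final functions.

By Hall's marriage theorem, their supports contain pairwise disjoint sets of $\lceil N/M\rceil$ points. Prescribe balanced sizes for the $M$ groups, take one group inside each of these sets, and form the other groups from the remaining points. ∎

**Theorem A.4** Let $0<\varepsilon<1$. If $M\le N$ satisfies (1.3) with a sufficiently large $C(\varepsilon)$, then every design of $N$ points has a balanced $\varepsilon$-efficient partition into $M$ groups.

**Proof** Given a distribution $\mu$ on $X$ and a finitely supported distribution $\nu$ of half-spaces, apply Theorem A.1 with $6/K\le\varepsilon/32$. Refine the labels by the point nearest to $\varphi(x)$ in a $\gamma$-net. This gives at most $T=(C\sqrt d\log^2d)^d$ classes.

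On each class, $\langle\varphi(x),\psi(y)\rangle$ varies by at most $2\gamma$. By Theorem A.1(ii), $y$ does not split the class of $x$ if $|\langle\varphi(x),\psi(y)\rangle|\ge4\gamma$. By Theorem A.1(iii) and Markov's inequality, some class has $\mu$-measure at least $1/(2T)$ and is split with $\nu$-probability at most $\varepsilon/16$.

We now use the reweighting method of Chazelle and Welzl (1989) and Matoušek (1992). Half-spaces cut out at most $(N+1)^{d+1}$ subsets of $X$. Keep one half-space for each subset, and prescribe balanced group sizes.

While more than $\varepsilon N/2$ points are unassigned, let $\mu$ be uniform on them. Give each half-space weight $2^j$, where $j$ is the number of groups that it has split so far, and normalize these weights to obtain $\nu$. The class found above has at least $\varepsilon N/(4T)\ge2N/M$ unassigned points. Take the next group from it.

Each new group multiplies the total weight by at most $1+\varepsilon/16$. Thus any half-space splits at most
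$$(d+1)\log_2(N+1)+\varepsilon M/8\le\varepsilon M/4$$
of these groups, and the split groups hold at most $\varepsilon N/2$ points. At most $\varepsilon N/2$ points remain, and they may be grouped arbitrarily. ∎

**Theorem A.5**

(i) Let $X$ be the grid of Section 4.1 with $n\ge\sqrt d$, and let $k\ge2$ and $0<\tau<1$. Suppose that $M$ subsets of $X$, which may overlap, each have at least $N/(2M)$ points. If every $k$-region holding at least $\tau N$ points contains one of them, then
$$M\ge\big(c\,d^{(k-1)/(2k)}\big)^d,\qquad c=c(k,\tau)>0.$$

(ii) For $d\ge3$ and $\tau<1/2$, the same bound holds for the design of Section 4.2, even if only regions whose bounding hyperplanes all pass through the origin are considered.

(iii) If $\varepsilon\le1/8$ and $n\ge\sqrt d/\varepsilon$, every balanced $\varepsilon$-efficient partition of the grid has
$$M\ge\tfrac14\big\{\sqrt d/(165\varepsilon)\big\}^d .$$

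**Proof** Let $G$ be a set of at least $N/(2M)$ grid points, and let $B$ be the convex hull of $G+[0,1/n]^d$. Then
$$\operatorname{vol}(B-B)\ge\operatorname{vol}(B)\ge1/(2M).$$
The width $W(\theta)$ of $B$ in direction $\theta$ is the support function of $B-B$. It exceeds the width of $G$ by at most $\sqrt d/n$. For $\theta$ uniform on the sphere, polar coordinates and (F4) give
$$E\,W(\theta)^{-d}=\frac{\operatorname{vol}\{(B-B)^\circ\}}{\omega_d}\le2M\omega_d\le2M(5/\sqrt d)^d .$$
By Markov's inequality,
$$P(G\text{ has width at most }b\text{ in direction }\theta)\le2M\left\{\frac{5(b+\sqrt d/n)}{\sqrt d}\right\}^d. \tag{A.4}$$

(i) Almost surely, the random region (4.1) contains one of the $M$ sets. That set has width at most $2ka$ in each of $k-1$ independent directions. By (A.4) and a union bound,
$$1\le M\left[2M\left\{\frac{5(2ka+1)}{\sqrt d}\right\}^d\right]^{k-1}.$$
Solving for $M$ proves (i).

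(ii) A set contained in the cone (4.2) is a copy of a subset of the $(d-1)$-dimensional grid. This subset has at least a fraction $1/(2M)$ of the grid points and lies in (4.1). The argument for (i) therefore applies in dimension $d-1$. The change from $d$ to $d-1$ is absorbed by $c$.

(iii) Fix $\theta$ and put $m=\lfloor1/(4\varepsilon)\rfloor\ge2$. Consider the half-spaces $\langle x-o,\theta\rangle\le t$ for $m$ equally spaced values of $t$ from $-1$ to $1$. The spacing is at most $32\varepsilon$.

The groups split by these half-spaces hold at most $N/4$ points. At most $N/12$ points have $|\langle x-o,\theta\rangle|\ge1$. Hence at least half of the points lie in groups of width at most $32\varepsilon$ in direction $\theta$.

Averaging over $\theta$, some group has this property with probability at least $1/2$. That group has at least $\lfloor N/M\rfloor\ge N/(2M)$ points, so (A.4) gives $1/2\le2M(165\varepsilon/\sqrt d)^d$. ∎

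Every group of a balanced partition with $M\le N$ has at least $N/(2M)$ points. Theorem A.5(i), applied to arbitrarily fine grids, therefore gives the left side of (1.2) for $k\ge2$, and that inequality is trivial for $k=1$. Theorem A.3 gives the right side.
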